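# Shape-Independent Nonsingularity Conditions for Quasi-Variational Inequalities with Generalized Moving Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quasi-variational inequalities in dimension $n\ge2$ with feasible sets $c(x)+B(x)Q$, where $Q$ is convex and $B(x)$ is nonsingular. We determine all smooth data for which the matrices of the semismooth Newton method are nonsingular for every $Q$ and every right-hand side, at all KKT points with linearly independent active gradients. After an affine change of $Q$, this happens exactly when a positive definiteness condition holds and $B(x)=s(x)I+\beta(x-c(x),\cdot)$, with a scalar function $s>0$ and a constant skew-symmetric bilinear map $\beta$. No other continuous motion allows uniqueness of solutions for all $Q$ and all right-hand sides. We also prove a rigidity theorem for a single slowly rotating simplicial polytope, and a convergence theorem, from explicit starting points, for polytopes in the new class.

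**Key Words:** Quasi-variational inequality; Generalized moving set; Semismooth method; Nonsingularity; Uniqueness.

## 1 Introduction

Let $n\ge2$, $F:\mathbb R^n\to\mathbb R^n$ and $f\in\mathbb R^n$. This paper deals with the *quasi-variational inequality* (QVI) of finding $x\in K(x)$ such that

$$(F(x)-f)^T(y-x)\ge0\quad\forall y\in K(x),\tag{1}$$

where

$$K(x)=c(x)+B(x)Q.\tag{2}$$

Here $Q\subseteq\mathbb R^n$ is closed and convex, $c(x)\in\mathbb R^n$, and $B(x)\in\mathbb R^{n\times n}$ is nonsingular. We call $Q$ the *shape*, $(c,B)$ the *motion* and $f$ the *load*. At a solution, $p=f-F(x)$ is the *reaction* of the constraints.

The case $B\equiv I$ is the classical moving set of Chan and Pang [2]. For a strongly monotone and Lipschitz continuous $F$, Nesterov and Scrimali [13] obtained unique solvability from a bound on the Lipschitz constant of $c$. Wachsmuth [14] proved that this bound is sharp and found the sharp bound for gradient mappings. Moving sets also remain a basic class for new algorithms, see [12]. The generalized moving sets (2), which may rotate, stretch and shear, were considered by Harms, Kanzow and Stein [10] in a study of gap functions.

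Facchinei, Kanzow, Karl and Sagratella [7], building on [8], analyzed the semismooth Newton method for the KKT system of a QVI. Further nonsingularity criteria for a given QVI are due to Dreves and Sagratella [4]. For $B\equiv I$, Theorem 3.3 of [7] shows that the Newton matrices are nonsingular at a KKT point if $JF$ is positive definite, $\|Jc\|$ is small relative to $JF$, and the active gradients are linearly independent. The authors stress that their bound involves neither the shape nor the multipliers.

This raises a question that, to our knowledge, has not been considered: *which motions admit a nonsingularity theorem that is independent of the shape and of the multipliers?* The class (2) is the natural setting for it, since $q(\psi(y,x))$ is convex in $y$ for every convex $q$ only if $\psi(\cdot,x)$ is affine.

One might expect all sufficiently slow motions to qualify, or else only translations and dilations. Both guesses are wrong. Up to an affine change of $Q$, the motion must have the form

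$$B(x)y=s(x)\,y+\beta\big(x-c(x),\,y\big),\tag{3}$$

where $s>0$ and $\beta:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ is a constant skew-symmetric bilinear map. We call such motions *twisted*. Together with a positive definiteness condition, (3) is necessary and sufficient (Theorem 3.4). A rotation is therefore never admissible, however slow it is. On the other hand, the sets $\{y+\tau\,x\times y\mid y\in Q\}$ in $\mathbb R^3$ are admissible for $F(x)=x$ and every $\tau$.

Section 2 recalls the method. Section 3 gives an exact pointwise criterion for arbitrary motions and derives the classification from it. Section 4 shows that uniqueness of solutions for all shapes and loads forces (3) without any differentiability, and that for rigid motions a single simplicial polytope already yields an obstruction. It ends with a convergence theorem for twisted polytopes. Section 5 contains some closing comments.

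*Notation:* Norms are Euclidean, and positive definiteness does not presuppose symmetry. $JF$ is the Jacobian of $F$ and $\nabla F$ its transpose. $B'[v]$ is the derivative of $B$ in the direction $v$; the argument $x$ is often omitted. $N_Q(y)$ is the normal cone and "ri" the relative interior. We write $\xi\parallel\eta$ if $\xi$ and $\eta$ are linearly dependent, and $\circ$ for the componentwise product.

## 2 The semismooth Newton method

Put $u(x):=B(x)^{-1}(x-c(x))$. Then $x$ solves (1) if and only if

$$u(x)\in Q\quad\text{and}\quad B(x)^T(f-F(x))\in N_Q(u(x)).\tag{4}$$

Except in Sections 4.1 and 4.2, we assume that $F$ is $C^1$, that $c$ and $B$ are $C^2$, and that $Q=\{y\mid q(y)\le0\}$ for a $C^2$ mapping $q:\mathbb R^n\to\mathbb R^m$ with convex components. The number $m$ is arbitrary. Thus $K(x)$ is described by the constraints $q(B(x)^{-1}(y-c(x)))\le 0$. We say that *LICQ* holds at $x$ if the gradients $\nabla q_i(u(x))$ with $q_i(u(x))=0$ are linearly independent.

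As in [7], a *KKT point* is a zero $z=(x,\lambda,w)$ of

$$H(z):=\begin{pmatrix}L(x,\lambda)\\ h(x)+w\\ \Phi(\lambda,w)\end{pmatrix},\qquad
\begin{aligned}L(x,\lambda)&:=F(x)-f+B(x)^{-T}\nabla q(u(x))\lambda,\\ h(x)&:=q(u(x)),\\ \Phi_i(\lambda,w)&:=\sqrt{\lambda_i^2+w_i^2}-\lambda_i-w_i.\end{aligned}\tag{5}$$

The $x$-part of a KKT point solves (1). With $U:=Ju(x)$, each element of Clarke's generalized Jacobian $\partial H(z)$ has the form

$$V=\begin{pmatrix}J_xL&B^{-T}\nabla q(u)&0\\ Jq(u)\,U&0&I\\0&\operatorname{diag}(a)&\operatorname{diag}(b)\end{pmatrix}.\tag{6}$$

Here $\|(a_i+1,b_i+1)\|\le1$, and $(a_i+1,b_i+1)=(\lambda_i,w_i)/\|(\lambda_i,w_i)\|$ whenever $(\lambda_i,w_i)\ne0$. In particular, $a_i$ and $b_i$ are nonpositive and not both zero, and both are negative if $\Phi_i\neq0$.

The merit function $\Psi:=\frac12\|H\|^2$ is $C^1$, with $\nabla\Psi=V^TH$. By the *semismooth Newton method* we mean Algorithm 2.2 of [7], which goes back to [3]. It performs an Armijo search for $\Psi$ along $-V^{-1}H$, or along $-\nabla\Psi$ if the Newton direction is unavailable or fails a descent test. We use the following result [7, Theorem 2.3].

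**Theorem 2.1** *Every accumulation point of a sequence generated by the method is stationary for $\Psi$. If all elements of $\partial H$ are nonsingular at an accumulation point, the whole sequence converges to it superlinearly. The rate is quadratic if, in addition, $JF$ and the second derivatives of the constraint functions are locally Lipschitz.*

Our analysis rests on a matrix and two quadratic mappings that depend on $x$, but not on $q$ or $f$:

$$T:=BU,\qquad \alpha(v):=(Tv)^TJF(x)\,v\in\mathbb R,\qquad\gamma(v):=B'[v]\,Uv\in\mathbb R^n.\tag{7}$$

**Proposition 2.2** *For any $x$ and $\lambda\in\mathbb R^m$, put $p:=B^{-T}\nabla q(u)\lambda$ and $S:=\sum_i\lambda_i\nabla^2q_i(u)$. Then*

$$(Tv)^TJ_xL(x,\lambda)\,v=\alpha(v)-p^T\gamma(v)+(Uv)^TS\,Uv\quad\forall v\in\mathbb R^n.\tag{8}$$

**Proof.** The derivative of $B^{-T}$ in the direction $v$ is $-B^{-T}B'[v]^TB^{-T}$. Hence $B^TJ_xL\,v=B^TJF\,v-B'[v]^Tp+SUv$. Now multiply by $(Uv)^T$. □

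At a KKT point, the vector $p$ in (8) is the reaction.

## 3 Nonsingularity Conditions

We call a pair $(x,p)$ *regular* if the following holds for every $q$: whenever $z=(x,\lambda,w)$ is a KKT point for the load $f=F(x)+p$ and LICQ holds at $x$, all elements of $\partial H(z)$ are nonsingular. The data $(F,c,B)$ are *shape-free* on a set $\Omega$ if all pairs in $\Omega\times\mathbb R^n$ are regular.

We first characterize regular pairs. The sufficiency part adapts the usual second-order argument for variational inequalities, cf. [5].

**Theorem 3.1** *The pair $(x,p)$ is regular if*

$$\alpha(v)>p^T\gamma(v)\quad\text{for all }v\ne0\text{ with }p^TTv=0.\tag{9}$$

*If $p\neq0$ and (9) fails, then $(x,p)$ is not regular, and the singularity occurs at a KKT point that satisfies both LICQ and strict complementarity.*

**Proof.** Assume (9). Let $z$ be a KKT point as in the definition, and let $(v,\mu,\omega)$ be in the kernel of some $V\in\partial H(z)$:

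$$J_xL\,v+B^{-T}\nabla q\,\mu=0,\qquad Jq\,Uv+\omega=0,\qquad a\circ\mu+b\circ\omega=0.$$

The last equation gives $\mu^T\omega\le0$. It also gives $\omega_i=0$ if $\lambda_i>0$, and $\mu_i=0$ if $w_i>0$. Therefore

$$p^TTv=\lambda^TJq\,Uv=-\lambda^T\omega=0,\qquad (Tv)^TJ_xL\,v=-\mu^TJq\,Uv=\mu^T\omega\le0.$$

Since $S$ is positive semidefinite, (8) and (9) imply $v=0$. Then $\omega=0$ and $\nabla q\,\mu=0$. As $\mu$ vanishes outside the active set, LICQ yields $\mu=0$.

Now let $p\ne0$, and let $v\ne0$ satisfy $p^TTv=0$ and $\kappa:=p^T\gamma(v)-\alpha(v)\ge0$. Put $\xi:=Uv$. The nonzero vector $B^Tp$ lies in $\xi^\perp$. Choose an orthonormal basis $e_1,\dots,e_m$ of $\xi^\perp$ in which $B^Tp$ has positive coordinates $\lambda_1,\dots,\lambda_m$, and set

$$q_i(y):=e_i^T(y-u(x))+\tfrac\theta2\|y-u(x)\|^2,\qquad\theta\ge0.$$

Then $(x,\lambda,0)$ is a KKT point with LICQ and strict complementarity, and $a=0$ in (6). We can choose $\theta$ so that $\xi^TS\xi=\kappa$; note that $\xi=0$ implies $\kappa=0$. By (8), $B^TJ_xL\,v$ lies in $\xi^\perp$, so it equals $-\nabla q\,\mu$ for some $\mu$. Moreover $Jq\,\xi=0$. Thus $(v,\mu,0)$ is in the kernel of $V$. □

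**Corollary 3.2** *Let $r>0$. All pairs $(x,p)$ with $\|p\|\le r$ are regular if and only if*

$$\alpha(v)>r\operatorname{dist}\big(\gamma(v),\,\mathbb R\,Tv\big)\quad\forall v\ne0.\tag{10}$$

**Proof.** The right-hand side is the maximum of $p^T\gamma(v)$ subject to $p^TTv=0$ and $\|p\|\le r$. Since $n\ge2$, this maximum is attained at some $p\neq0$. Apply Theorem 3.1. □

Differentiating $Bu=x-c$ gives $T=I-Z$ with $Zv:=Jc\,v+B'[v]u$. Thus $Z$ is the velocity of the point of $K(x)$ that currently occupies the position $x$. The form $\alpha$ is positive definite exactly when $JF$ is nonsingular and $(I-Z)JF^{-1}$ is positive definite. For $B\equiv I$ we have $\gamma=0$ and $Z=Jc$, and (10) becomes property (21) in the proof of [7, Theorem 3.3]. That property is therefore also necessary.

For other motions, (10) defines a critical size of the reaction. For instance, let $n=2$, $F(x)=x$, $c=0$, and let $B(x)$ be the rotation by the angle $\tau x_1$. At $x=0$, condition (10) reads $\|v\|^2>r|\tau v_1|\,\|v\|$, so it holds exactly for $r|\tau|<1$. We now determine when no critical size exists.

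### 3.1 Twisted Moving Sets

The key step concerns matrix functions of the form

$$P(y)=P_0+\beta(y,\cdot),\qquad P_0\in\mathbb R^{n\times n},\quad\beta\text{ bilinear and skew-symmetric}.\tag{11}$$

They satisfy $P(y)(y'-y)=P_0(y'-y)+\beta(y,y')=P(y')(y'-y)$. The next lemma is a converse. It is related to the description of pseudoaffine maps on $\mathbb R^n$ in [1] and to that of linear mappings of line Grassmannians in [11]. We need a statement on arbitrary open sets and prove it directly.

**Lemma 3.3** *Let $D\subseteq\mathbb R^n$ be nonempty and open, and let $A(y)$, $y\in D$, be nonsingular $n\times n$ matrices with*

$$A(y)(y'-y)\parallel A(y')(y'-y)\quad\forall y,y'\in D.\tag{12}$$

*Then $A(y)=s(y)P(y)$ on $D$, with nonzero scalars $s(y)$ and $P$ of the form (11). Moreover, two functions of the form (11) that are nonsingular and pointwise proportional on a nonempty open set differ by a constant factor.*

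**Proof.** Call a vector or matrix of real polynomials *primitive* if its entries have no nonconstant common divisor. By unique factorization, two primitive vectors or matrices that are pointwise proportional on a nonempty open set differ by a constant factor.

*Step 1: up to scalars, $A$ is polynomial on an open set.* Fix $\bar y\in D$. Choose $y_0,\dots,y_n\in D$ such that $y_1-\bar y,\dots,y_n-\bar y$ form a basis with sum $y_0-\bar y$. The vectors $\eta_i(y):=A(y_i)(y_i-y)$ are affine in $y$. For $y$ near $\bar y$, (12) gives

$$A(y)(y_i-y)=t_i(y)\eta_i(y),\qquad t_i(y)\ne0,\quad i=0,\dots,n.$$

Let $X$ and $Y$ be the matrices with columns $y_i-y$ and $\eta_i(y)$, $i=1,\dots,n$. Then $A=Y\operatorname{diag}(t_1,\dots,t_n)X^{-1}$, so $Y$ is nonsingular. The equation for $i=0$ becomes

$$\operatorname{diag}(t_1,\dots,t_n)\,X^{-1}(y_0-y)=t_0\,Y^{-1}\eta_0.$$

All entries of $X^{-1}(y_0-y)$ are close to $1$. Hence the ratios $t_i/t_0$, and with them $A/t_0$, are rational in $y$. Clearing denominators and common factors, we obtain a primitive polynomial matrix $P$ such that $A(y)$ is a multiple of $P(y)$ on a nonempty open set $D_0\subseteq D$.

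*Step 2: $P$ has the form (11).* The vector $P(y)\xi$ is primitive in the variables $(y,\xi)$. Indeed, a common divisor of degree zero in $\xi$ divides all entries of $P$. One of degree one in $\xi$ would force $\operatorname{rank}P(y)\le1$, which is impossible since $n\geq2$.

By invertible linear changes of variables, $P(y)(y'-y)$ and $P(y')(y'-y)$ are primitive in $(y,y')$. They are parallel on $D_0\times D_0$, so they differ by a constant factor. Setting $y'=y+t\xi$, dividing by $t$ and letting $t\to0$ shows that the factor is $1$. Consequently

$$\Lambda(y,y'):=P(y)(y'-y)=P(y')(y'-y)$$

is affine in each argument and changes sign when the arguments are exchanged. Thus $\Lambda(y,y')=P_0(y'-y)+\beta(y,y')$ with $\beta$ skew-symmetric, and $P(y)\xi=\Lambda(y,y+\xi)=P_0\xi+\beta(y,\xi)$.

*Step 3: extension to $D$.* Let $y\in D$. For all $y'\in D_0\setminus\{y\}$, the vector $A(y)(y'-y)$ is parallel to $P(y')(y'-y)=P(y)(y'-y)\ne0$. So $A(y)^{-1}P(y)$ has an open set of eigenvectors with nonzero eigenvalues. It is therefore a nonzero multiple of $I$.

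For the last assertion, it suffices to show that every nonzero $P$ of the form (11) is primitive. Otherwise $P(y)=\ell(y)C$ with $\ell$ of degree one and a constant $C\neq0$. Then $P(y)y$ would have degree two, whereas $P(y)y=P_0y$. □

The representation (2) is not unique. Given a point $x_0$, we may replace $Q$ by $K(x_0)-x_0$, $c$ by $c+Bu(x_0)$, $B$ by $BB(x_0)^{-1}$, and $q$ by $q(u(x_0)+B(x_0)^{-1}\,\cdot\,)$. This changes neither $K$ nor $H$. Hence there is no loss of generality in assuming

$$c(x_0)=x_0,\qquad B(x_0)=I.\tag{13}$$

We can now state the main result.

**Theorem 3.4** *Let $\Omega\subseteq\mathbb R^n$ be open and connected, and let (13) hold for some $x_0\in\Omega$. The data $(F,c,B)$ are shape-free on $\Omega$ if and only if*

*(a) the motion has the twisted form (3) on $\Omega$, and*

*(b) $\alpha$ is positive definite at every $x\in\Omega$.*

**Proof.** By Corollary 3.2, the data are shape-free if and only if (b) holds and

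$$\gamma(v)\in\mathbb R\,Tv\quad\forall v\in\mathbb R^n,\ x\in\Omega.\tag{14}$$

Assume (a). Then $s$ is $C^2$, and $B(x-c)=s\,(x-c)$ gives $x-c=su$. Hence

$$B(x)=s(x)P(u(x)),\qquad P(y):=I+\beta(y,\cdot).\tag{15}$$

It follows that

$$\gamma(v)=(\nabla s^Tv)\,P(u)Uv+s\,\beta(Uv,Uv)=\frac{\nabla s^Tv}{s}\,Tv,\tag{16}$$

which proves (14).

Conversely, assume (b) and (14). By (b), $U$ is nonsingular. So every point of $\Omega$ has a neighborhood that $u$ maps diffeomorphically onto an open ball $D$. Put $A:=B\circ u^{-1}$ on $D$. For distinct $y,y'\in D$, let $\xi:=y'-y$ and $\eta(t):=A(y+t\xi)\xi\neq0$. Then $\dot\eta=\gamma(U^{-1}\xi)$, which by (14) is a multiple of $\eta$. Hence $\eta$ has constant direction on $[0,1]$, and (12) holds.

By Lemma 3.3, $B$ is locally a scalar multiple of $P\circ u$ with $P$ as in (11). On overlapping neighborhoods, the functions $P$ agree up to a constant factor. Since $\Omega$ is connected, one $P$ serves on all of $\Omega$. As $u(x_0)=0$ and $B(x_0)=I$, we can scale $P$ so that $P_0=I$. This gives (15) with a continuous, nowhere vanishing $s$ and $s(x_0)=1$, so that $s>0$. Finally, $x-c=Bu=su$ turns (15) into (3). □

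The sufficiency part does not use (13). Note also that (a) does not involve $F$: a motion that is not twisted produces singular Newton matrices for *every* operator.

The factor $s$ can be removed. By (15), $K(x)=x+s(x)P(u)(Q-u)$, and a dilation about $x$ does not affect (1). The motion

$$\tilde c(x):=x-u(x),\qquad\tilde B(x):=P(u(x))\tag{17}$$

is twisted with $\tilde s\equiv1$. It has the same mapping $u$ and the same solutions, and $\tilde\alpha=\alpha/s$. So all that can be added to the classical moving set is the finite-dimensional parameter $\beta$.

### 3.2 Rotations, Stretchings and Twists

The two most obvious extensions of the moving set are excluded.

**Corollary 3.5** *In the setting of Theorem 3.4, let the data be shape-free on $\Omega$. Suppose that all $B(x)$, $x\in\Omega$, are multiples of orthogonal matrices, or that all are symmetric (for example, diagonal). Then $B(x)=s(x)I$ on $\Omega$.*

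**Proof.** The set $u(\Omega)$ is a neighborhood of $0$, and (15) holds. In the first case, $P(y)y=y$ shows that $P(y)$ is orthogonal for small $y$. Then $\|\xi+t\beta(y,\xi)\|^2$ is constant for small $t$, so $\beta=0$. In the second case, the trilinear form $\zeta^T\beta(y,\xi)$ is symmetric in $(\xi,\zeta)$ and skew-symmetric in $(y,\xi)$. A cyclic permutation of its arguments therefore reverses its sign. Applying this permutation three times shows that the form vanishes. □

**Example 3.6** Let $n=3$, $F(x)=x$ and

$$K(x)=\{y+\tau\,x\times y\mid y\in Q\},\qquad\tau\ne0.$$

This is (3) with $c=0$, $s=1$ and $\beta(x,y)=\tau\,x\times y$. Each $B(x)$ is the identity plus a skew-symmetric matrix and is thus nonsingular. We have $u(x)=x$ and $\alpha(v)=\|v\|^2$. So the data are shape-free on $\mathbb R^3$, with no bound on $\tau$. Any alternating trilinear form gives a similar example in higher dimensions.

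This QVI is not a classical moving set in disguise. Take $Q=[0,1]^3$ and $x=(0,0,t)$ with $0<t<1$. Then $N_{K(x)}(x)$ is a horizontal quadrant, turned by the angle $\arctan(\tau t)$. For nearby values of $t$, these cones are distinct and their relative interiors meet. Two normal cones of one convex set, by contrast, coincide as soon as their relative interiors meet.

## 4 Global Results

### 4.1 Uniqueness for All Shapes

The form (3) is not an artifact of the reformulation (5). The QVI itself forces it. Like the sharpness examples in [14], the proof uses one-dimensional shapes.

**Theorem 4.1** *Let $\Omega$ be open and connected, let $c$ and $B$ be continuous with (13) at some $x_0\in\Omega$, and let $F$ be any mapping. The following are equivalent:*

*(a) For every compact convex $Q$ and every $f$, problem (1) has at most one solution in $\Omega$.*

*(b) The motion has the form (3) on $\Omega$, and for all distinct $x,x'\in\Omega$, with $u=u(x)$ and $u'=u(x')$,*

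$$(F(x')-F(x))^T\big(u'-u+\beta(u,u')\big)>0.\tag{18}$$

**Proof.** For distinct $x,x'\in\Omega$, put $\eta:=B(x)(u'-u)$ and $\eta':=B(x')(u'-u)$. If both points solve (1), then (4) gives

$$f^T\eta\le F(x)^T\eta,\qquad f^T\eta'\ge F(x')^T\eta'.\tag{19}$$

If $Q$ is the segment $[u,u']$, then (19) is also sufficient for both points to be solutions.

Assume (b). By (15), $\eta$ and $\eta'$ are positive multiples of $u'-u+\beta(u,u')$. So (19) contradicts (18), and (a) follows.

Assume (a). Taking singletons for $Q$ shows that $u$ is injective on $\Omega$. By invariance of domain, $D:=u(\Omega)$ is open. Taking segments shows that the two half-spaces of loads in (19) are disjoint. This means that $\eta'$ is a positive multiple of $\eta$ and that $(F(x')-F(x))^T\eta>0$. Lemma 3.3 thus applies to $B\circ u^{-1}$ on $D$. Normalizing as in the proof of Theorem 3.4, we obtain (15) and (3), and then (18). □

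### 4.2 Rotating Polytopes

So far, the shape that exposes a bad motion was allowed to depend on the motion. For rigid motions, one fixed shape suffices. Recall that a polytope is *simplicial* if all its proper faces are simplices. Examples are polygons, simplices, and convex hulls of points in general position.

We assume that $u$ maps $X:=\{x\mid x\in K(x)\}$ homeomorphically onto $Q$. This holds for slow motions, namely if the mappings $x\mapsto c(x)+B(x)y$, $y\in Q$, are contractions with a common constant.

**Theorem 4.2** *Let $Q$ be an $n$-dimensional simplicial polytope. Let $F,c,B$ be continuous, let every $B(x)$ be orthogonal, and let $u:X\to Q$ be a homeomorphism. If (1) has at most one solution for every $f$, then there is an orthogonal matrix $B_0$ with*

$$B(x)\nu=B_0\nu\quad\forall x\in X,\ \nu\in N_Q(u(x)).$$

*In particular, for every $f$, (1) has the same solutions as the QVI with the classical moving set $(x-B_0u(x))+B_0Q$.*

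**Proof.** Regard $F$ and $B$ as functions of $y=u(x)\in Q$. By (4), $y$ is a solution if and only if $f-F(y)\in B(y)N_Q(y)$. For a face $\Gamma$ of $Q$, let $N_\Gamma$ be the normal cone at the points of $\operatorname{ri}\Gamma$. It is pointed and has dimension $n-\dim\Gamma$, and the sets $\operatorname{ri}N_\Gamma$ partition $\mathbb R^n$.

*Step 1. If the restriction of $B(y)$ to $N_\Gamma$ is the same for all $y\in\Gamma$, then the image of $\operatorname{ri}N_\Gamma$ under it does not meet $B(y')N_Q(y')$ for any $y'\in Q\setminus\Gamma$.*

Suppose that $p$ lies in both sets, and let $\nu\in\operatorname{ri}N_\Gamma$ satisfy $B(y)\nu=p$ on $\Gamma$. Then $y'$ is a solution for all loads $F(y')+tp$, $t\ge0$. By the existence theorem for variational inequalities on compact convex sets [9, Corollary 2.2.5], there is $y\in\Gamma$ such that $\zeta:=B(y)^T(F(y')-F(y))$ satisfies $\zeta^T(v-y)\le0$ for all $v\in\Gamma$. For a vertex $v$ of $Q$, the number $\nu^T(v-y)$ is zero if $v\in\Gamma$ and negative otherwise. Hence $\zeta+t\nu\in N_Q(y)$ for large $t$, and $y$ is a second solution. This is a contradiction.

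*Step 2. $B$ has the same value at all vertices.*

By Step 1, the cones $B(v)N_Q(v)$ at the vertices $v$ have disjoint interiors. They are congruent to the cones $N_Q(v)$, so their volumes within the unit ball add up to the volume of the ball. Being closed, they cover $\mathbb R^n$.

Let $\Gamma$ be an edge with edge vector $e$, and let $y\in\operatorname{ri}\Gamma$. By Step 1, the $(n-1)$-dimensional cone $B(y)N_\Gamma$ lies in the union of the boundaries of these vertex cones. It therefore spans one of finitely many hyperplanes. Its normal $B(y)e$ thus takes finitely many values and, by continuity, is constant on $\Gamma$. If $n=2$, it follows that $B$ is constant on each edge, which proves the claim.

If $n\ge3$, every two-dimensional face is a triangle. Write its edge vectors as $e_1,e_2,e_3$ with $e_1+e_2+e_3=0$, and let $\eta_1,\eta_2,\eta_3$ be their constant images. Any two edges share a vertex, so $\eta_i^T\eta_j=e_i^Te_j$ for all $i,j$. Hence $\eta_1+\eta_2+\eta_3=0$. At each vertex of the triangle, $B$ maps two of the $e_i$, and therefore all three, to the corresponding $\eta_i$. The directions of the triangles containing a given edge span $\mathbb R^n$, so $B$ agrees at the endpoints of that edge. The claim follows because the graph of $Q$ is connected.

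Call the common value $B_0$. After multiplying $F$, $f$ and $B$ by $B_0^T$, we may assume $B_0=I$.

*Step 3. For every proper face $\Gamma$ and all $y\in\Gamma$, $B(y)$ is the identity on $N_\Gamma$.*

We use induction on $k=\dim\Gamma$. The case $k=0$ is Step 2, so let $k\ge1$. For $y\in\operatorname{ri}\Gamma$, Step 1 and the induction hypothesis show that $B(y)N_\Gamma$ misses $\operatorname{ri}N_{\Gamma'}$ whenever $\dim\Gamma'<k$. So it lies in the union of the cones $N_{\Gamma'}$ with $\dim\Gamma'=k$. By continuity, this holds for all $y\in\Gamma$.

The span of $B(y)N_\Gamma$ is then one of finitely many subspaces. It is therefore constant on $\Gamma$ and equal to $W:=\operatorname{span}N_\Gamma$, its value at a vertex. Cones of $k$-faces that are not parallel to $\Gamma$ meet $W$ in lower dimension. Hence $B(y)N_\Gamma$ is covered by the cones of the $k$-faces parallel to $\Gamma$.

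Two distinct $k$-faces of a simplex are never parallel. So two distinct parallel $k$-faces of $Q$ lie in no common proper face, and their normal cones meet only at $0$. The connected set $\{B(y)\nu\mid y\in\Gamma,\ 0\neq\nu\in N_\Gamma\}$ must then lie in one of these cones, and this cone is $N_\Gamma$. Comparing volumes in $W$ gives $B(y)N_\Gamma=N_\Gamma$. Thus $B(y)$ permutes the unit generators of the extreme rays of $N_\Gamma$, and by continuity it fixes them. □

Some assumption on $Q$ is needed. Let $Q=[0,1]^3$, $c=0$, $F(x)=x$, and let $B(x)$ be the rotation by the angle $\tau x_3$ about the third axis. Then $x_3$ must be the projection of $f_3$ onto $[0,1]$. This fixes $K(x)$, so the solution is unique for every $f$, although the lateral normals rotate.

### 4.3 Convergence for Twisted Polytopes

We return to smooth data and to the Newton method. In view of (17), we take $s\equiv1$. Then $\gamma=0$ by (16), so for polyhedral shapes the multipliers drop out of (8), whatever their sign.

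**Theorem 4.3** *Let (3) hold on $\mathbb R^n$ with $s\equiv1$. Let $\alpha$ be positive definite everywhere, and let $u(x)=x-c(x)$ be a bijection of $\mathbb R^n$ (for example, let $c$ be a contraction). Let $q(y)=Ey-d$ describe a bounded set $Q$ with $\sigma:=\max_y\min_i(d-Ey)_i>0$. Then, for every $f$:*

*(a) Problem (1) has exactly one solution $x^*$.*

*(b) Every stationary point of $\Psi$ is a KKT point.*

*(c) If $\Psi(z^0)<\sigma^2/4$, the method either stops at a KKT point or generates a bounded sequence $\{z^k\}$ with $x^k\to x^*$.*

*(d) If, in addition, LICQ holds at $x^*$, this sequence converges superlinearly. It converges quadratically if $JF$ and the second derivatives of $c$ are locally Lipschitz.*

**Proof.** (a) Since $\alpha$ is positive definite, $U$ is nonsingular and $u$ is a diffeomorphism. By (4) and (15), problem (1) is equivalent to the variational inequality on $Q$ with the operator $G(y):=P(y)^T(F(u^{-1}(y))-f)$. For $\xi\ne0$,

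$$\xi^TJG\,\xi=\alpha(U^{-1}\xi)+(F-f)^T\beta(\xi,\xi)=\alpha(U^{-1}\xi)>0.$$

So $G$ is strictly monotone, and there is exactly one solution in the compact set $Q$.

(b) By (6), stationarity means

$$J_xL^TL+U^TE^T(h+w)=0,\qquad EB^{-1}L=-a\circ\Phi,\qquad h+w=-b\circ\Phi.$$

Write $L=Tv$, so that $EUv=-a\circ\Phi$, and multiply the first equation by $v^T$. Since $\gamma=0$ and $S=0$, (8) gives

$$\alpha(v)+\sum_ia_ib_i\Phi_i^2=0.$$

As $a_ib_i>0$ whenever $\Phi_i\ne0$, we get $v=0$ and $\Phi=0$. Hence $H=0$.

(c) The values $\Psi(z^k)$ do not increase. Since $\Phi_i\ge\max\{-\lambda_i,-w_i\}$, the sequences $\lambda^k$ and $w^k$ are bounded below. Hence $h(x^k)=Eu(x^k)-d$ is bounded above. Because $Q$ is bounded, so is $u(x^k)$. It follows that $x^k$, $w^k$ and $E^T\lambda^k=B^T(L-F+f)$ are bounded.

Suppose that $\lambda^k$ is unbounded. Along a subsequence, $\|\lambda^k\|\to\infty$, $x^k\to\bar x$, $w^k\to\bar w$, and $\lambda^k/\|\lambda^k\|\to\bar\lambda\ge0$ with $E^T\bar\lambda=0$. The function $\bar\lambda^Tq$ is then constant, with value at most $-\sigma\sum_i\bar\lambda_i$. So some index $i$ has $\bar\lambda_i>0$ and $h_i(\bar x)\le-\sigma$. For this index, $\lambda_i^k\to\infty$ and $\Phi_i(\lambda^k,w^k)\to-\bar w_i$. Therefore

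$$\Psi(z^0)\ge\tfrac12(h_i(\bar x)+\bar w_i)^2+\tfrac12\bar w_i^2\ge\tfrac14h_i(\bar x)^2\ge\tfrac14\sigma^2,$$

a contradiction. Thus $\{z^k\}$ is bounded. By Theorem 2.1, (a) and (b), every accumulation point is a KKT point with $x$-part $x^*$.

(d) Condition (9) holds because $\gamma=0$. Apply Theorems 3.1 and 2.1 at an accumulation point. □

The condition in (c) can always be met. Take $x^0\in K(x^0)$, $\lambda^0=0$ and $w^0=-h(x^0)$, so that $\Psi(z^0)=\frac12\|F(x^0)-f\|^2$. Multiplying $E$ and $d$ by a large constant increases $\sigma$ and changes neither this value nor the QVI.

Unlike the results of Section 3, part (b) does depend on the shape. Let $K(x)\equiv Q$ be the ball given by $q(y)=\frac12\|y\|^2-24$. Let $F(x)=13x$ and $f=-16e_1$, where $e_1$ is the first unit vector. At $z=(4e_1,-15,20)$ we have $H=(8e_1,4,20)$, $J_xL=-2I$ and $(a,b)=(-\frac85,-\frac15)$, which gives $\nabla\Psi(z)=0$. Since $\Phi$ is convex and positive at $z$, the Hessian of $\Psi$ in a direction $(v,\mu,\omega)$ is at least

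$$\|4\mu e_1-2v\|^2+16\mu v_1+(4v_1+\omega)^2+4\|v\|^2=8\|v\|^2+16\mu^2+(4v_1+\omega)^2.$$

So $z$ is a strict local minimizer of $\Psi$ that is not a KKT point. For nonlinear $q$, the transfer of the conditions of [8] to stationary points, made after Proposition 3.1 of [7], therefore needs an extra hypothesis such as $\lambda\ge0$. The role of this sign condition is known for variational inequalities [6].

## 5 Final Remarks

The independence of shape and multipliers observed in [7] is a rigid property. Among the motions (2), it extends only to the twisted ones, and the same motions arise if one asks for uniqueness instead of nonsingularity. For any other motion, a shape-independent nonsingularity theorem must restrict the reaction, and (10) gives the exact bound on its size.

Our results are theoretical, and we have not tested the method numerically on the new class. Two questions remain open. One is which non-simplicial polytopes can rotate without loss of uniqueness. The other is whether Theorem 4.3 (c) holds for arbitrary starting points.
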